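\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\varepsilon}

\title{A single server queue with semi-Markov services:\\ what joint moments determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-Markov model for dependent service times is often chosen by matching joint moments. We investigate what such matching guarantees for the $M^X/G/1$ queue. Fix an irreducible model with finitely many types, each having a light-tailed service time with positive mean, and let the batch size have a finite fourth moment. Suppose that a stationary sequence of service times, independent of the arrivals, has the same joint moments as the model up to total degree $k\ge4$, at all lags. We prove that the two stationary queue length distributions are within Wasserstein distance $Ce^{-ck}/(1-\rho)$. The constants depend on the model and the batch size, but not on the load $\rho$ or on the sequence, which need not be Markovian or mixing. For single arrivals and an initially empty system, the bound also holds after every departure. A rate faster than exponential is impossible, already for the $M/M/1$ model.

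If the service times of the model are unbounded, then degree four is the exact threshold. At every load there are semi-Markov sequences in which any three service times have the same joint distribution as in the model, while the mean queue length is arbitrarily large.

\medskip\noindent
{\bf Keywords:} batch arrivals, semi-Markov service times, correlated service times, moment matching, stationary and transient queue length.
\end{abstract}

\section{Introduction}

Queues with dependent service times are commonly analyzed by describing the service times with a semi-Markov process. The resulting model was solved by Neuts~\cite{neuts} and \c{C}inlar~\cite{cinlar}. Abhishek, Boon, Boxma and N\'u\~nez-Queija~\cite{ABBN}, motivated by road traffic, obtained its transient and stationary queue length distributions with batch arrivals, without the technical conditions of the earlier papers. Their examples point in two directions. In the first one the service times are dependent but uncorrelated, and the queue length has the same mean and almost the same variance as under independence. Others exhibit long queues at a moderate load. This raises a question that underlies any use of the exact solution: which statistics of the actual service times must a semi-Markov model reproduce before its queue length can be trusted?

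The question has mostly been studied for arrival processes. Fitting methods match marginal moments and autocorrelations~\cite{HBT}, and some add third-order joint moments~\cite{CZS}. Li and Hwang~\cite{LH} found numerically that second-order statistics dominate those of higher order. On the other hand, Hajek and He~\cite{HH} and Andersen and Nielsen~\cite{AN} gave inputs with equal second-order descriptors and quite different queues. Andersen, Neuts and Nielsen~\cite{ANN} obtained further examples by time reversal. Moment expansions are available in light traffic~\cite{blasz}. In heavy traffic only second-order statistics matter, provided that a functional central limit theorem holds. However, statistics of a fixed finite order do not even guarantee the ordinary central limit theorem~\cite{BP}. We know of no earlier error bound for matching a semi-Markov model that tends to zero with the order, uniformly in the load.

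In this paper we prove such a bound. We fix a light-tailed semi-Markov model (Assumption~\ref{ass}) and compare it with {\em all} stationary service sequences that have the same joint moments up to degree $k$. For $k\ge4$, the queue length distributions differ by at most $Ce^{-ck}$ on their natural scale $1/(1-\rho)$ (Theorem~\ref{thm:main}). The bound survives sufficiently small errors in the joint cumulants (Corollary~\ref{cor:approx}), and exponential decay is the best possible (Section~\ref{sec:ex1}). The constants necessarily depend on the model (Section~\ref{sec:ex2}), and we make no attempt to optimize them.

A second result concerns the orders that are fitted in practice. For any model with unbounded service times, matching all distributions of three service times, at all lags, gives no upper bound on the mean queue length (Theorem~\ref{thm:three}). This remains so if all distributions within a window of any given length are matched as well.

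The closest earlier methods come from the study of $k$-wise independence. That fourth moments control the maximum of a random walk is classical, and that pairwise independence does not was shown by Narayanan~\cite{narayanan}. A similar threshold occurs in hashing with linear probing~\cite{PPR,PT}, and our proof of Theorem~\ref{thm:three} shares with~\cite{PT} the idea of collecting a constant cost at each of many scales. Haramaty, Lee and Viola~\cite{HLV} showed that noise makes bounded independence much more effective; here the Poisson arrivals supply the noise. From Forbes and Kelley~\cite{FK} we take the idea of truncating a product of operators one factor at a time. Their estimates rest on an orthogonal expansion for independent variables, which a semi-Markov sequence with unobserved types does not provide. Our main technical contribution is a substitute: a mean-square estimate for the queue with {\em complex} service times (Proposition~\ref{prop:energy}). It uses a correction by the Poisson equation, as is familiar from drift arguments~\cite{GHH}. We convert it into polynomial approximations by a change of variable, a standard device used for instance in~\cite{barvinok}.

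Section~\ref{sec:model} describes the semi-Markov model and the general model with which it is compared. Section~\ref{sec:dep} proves the bound at departure epochs, and Section~\ref{sec:arb} transfers it to arbitrary epochs. Section~\ref{sec:three} treats statistics of order three. Two examples in Section~\ref{sec:ex} show the limits of the main theorem.

\section{Model description}\label{sec:model}

\subsection{The semi-Markov model}

Batches arrive according to a Poisson process of rate $\lambda$. Their sizes are i.i.d.\ copies of $B\ge1$, with generating function $B(z)$. A single server works in order of arrival. Customer $n$ has type $J_n\in\{1,\dots,N\}$ and service time $G^{(n)}$, independent of the arrivals. Given $J_n=i$ and all earlier types and service times,
\[
\P(G^{(n)}\le x,\ J_{n+1}=j)=G_{ij}(x).
\]
The matrix $P_{ij}=G_{ij}(\infty)$ is irreducible, and we use the stationary version of the sequence. We write $\E_i$ for expectation given $J_1=i$, and $G=G^{(1)}$. The unit of time is chosen so that $\E[G]=1$. We assume
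\[
0<\rho:=\lambda\E[B]<1,\qquad\text{and put}\quad \eps:=1-\rho .
\]
In particular $\lambda<1$. By irreducibility, there is a solution $\gamma$ of the Poisson equation
\begin{equation}\label{poisson}
\gamma_i=\E_i[G-1+\gamma_{J_2}],\qquad i=1,\dots,N.
\end{equation}

\begin{assumption}\label{ass}
The number $\Lambda\ge1$ is such that $\E[B^4]\le\Lambda$ and, for all $i$,
\[
\E_i[G]\ge1/\Lambda,\qquad \E_i[e^{G/\Lambda}]\le2,\qquad |\gamma_i|\le\Lambda .
\]
\end{assumption}

Such a $\Lambda$ exists whenever $\E[B^4]<\infty$ and the service time of each type has a positive mean and some finite exponential moment. This covers phase-type, gamma and positive deterministic service times, and all numerical examples in~\cite{ABBN}. Throughout, $C$ and $c$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

\subsection{General model}

In the general model the arrivals are the same, but the service times form an arbitrary stationary sequence $\hat G^{(n)}\ge0$, $n\in\mathbb Z$, independent of the arrivals. We say that it {\em matches the model to order $k$} if
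\begin{equation}\label{match}
\E[\hat G^{(n_1)}\cdots\hat G^{(n_r)}]=\E[G^{(n_1)}\cdots G^{(n_r)}]
\qquad\text{for all } r\le k \text{ and all } n_1,\dots,n_r,
\end{equation}
where indices may be repeated. Order two means equal mean, variance and autocorrelation function. Nothing is assumed about types. Quantities in the general model carry a hat, which we drop in arguments that apply to both models.

Let $A_n$ be the number of arrivals during the $n$th service. Given the service times, the $A_n$ are independent with generating functions $\exp(\lambda G^{(n)}(B(z)-1))$. As in~\cite{ABBN}, the number of customers just after the $n$th departure satisfies
\begin{equation}\label{recX}
X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}},\qquad X_0=0,
\end{equation}
where the $B_n$ are i.i.d.\ copies of $B$, independent of $(A_n)$. Let $Y_n$ solve the same recursion with $B_n$ replaced by $1$, so that $X_n=Y_n$ for single arrivals. With $Z_n=\sum_{i=1}^n(A_i-1)$,
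\begin{equation}\label{maxY}
Y_n=1+\max_{0\le j<n}(Z_n-Z_j)\ \stackrel{d}{=}\ 1+\max_{1\le j\le n}\sum_{i=1}^j(A_{-i}-1),\qquad n\ge1.
\end{equation}
The last expression increases with $n$, and we call its limit $Y_\infty$. The stationary queue length $X$ at departures is defined by $\P(X=x)=\lim_n n^{-1}\sum_{j\le n}\P(X_j=x)$; see Proposition~\ref{prop:decomp}. We compare distributions in the Wasserstein distance
\[
d_W(X,\hat X)=\sum_{x\ge0}\big|\P(X\le x)-\P(\hat X\le x)\big|\ \ge\ \big|\E[X]-\E[\hat X]\big| .
\]

\section{The queue length at departure epochs}\label{sec:dep}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are $C,c>0$, depending only on $\Lambda$, such that for every $k\ge4$, every $\rho<1$ and every stationary service sequence that matches the model to order $k$,
\begin{equation}\label{mainY}
d_W(Y_n,\hat Y_n)\le\frac{Ce^{-ck}}{1-\rho},\qquad 1\le n\le\infty,
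\end{equation}
and
\begin{equation}\label{mainX}
\big|\E[X]-\E[\hat X]\big|\le d_W(X,\hat X)\le\frac{Ce^{-ck}}{1-\rho}.
\end{equation}
\end{theorem}

We first prove \eqref{mainY} and then deduce \eqref{mainX}.

\subsection{Transient analysis}

Let $\|\cdot\|$ denote the norm of the complex space $\ell^2(\mathbb Z)$, and also the operator norm. For $s\ge0$, let $K(s)$ be convolution with the distribution of the number of arrivals in an interval of length $s$. Then $\|K(s)\|\le1$. On the transform $\sum_xv(x)z^x$, $|z|=1$, the operator $K(s)$ acts as multiplication by $e^{s\beta}$, where
\[
\beta=\lambda(B(z)-1)=:-R+{\rm i}Q .
\]
This defines $K(s)$ for all complex $s$, with $K(s+s')=K(s)K(s')$. Since $|B(z)|\le1$ and $\lambda<1$,
\begin{equation}\label{sector}
0\le R\le2,\qquad |Q|\le1,\qquad |\beta|^2\le2R .
\end{equation}

Given integers $0=n_0<n_1<\dots<n_m$, let block $l$ consist of customers $n_{l-1}+1,\dots,n_l$. Let $b_l$ be its size and $b_l+\Delta_l$ its total service time. For a deterministic vector $v_0$ and deterministic orthogonal projections $\Pi_l$, put
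\begin{equation}\label{product}
v_l=\Pi_lK(b_l+\Delta_l)v_{l-1},\qquad l=1,\dots,m .
\end{equation}
The proof has four steps.

\smallskip\noindent
Step 1: Express the distribution of $Y_n$ by \eqref{product}, with $m$ bounded uniformly in the load.\\
Step 2: Bound such products for the semi-Markov model with complex service times.\\
Step 3: Approximate $v_m$ by a polynomial, for every matching sequence.\\
Step 4: Balance the errors of Steps 1 and 3.

\smallskip
We begin with a standard moment bound.

\begin{prop}\label{prop:mom}
Let $b+\Delta$ be the sum of $b$ consecutive service times of the semi-Markov model. There is $C_1\ge1$, depending only on $\Lambda$, such that for all even $p\ge2$,
\begin{equation}\label{moments}
\E[\Delta^p]^{1/p}\le C_1\max\{\sqrt{pb},\,p\}.
\end{equation}
For $p\le k$, the same holds for every sequence that matches the model to order $k$.
\end{prop}

\begin{proof}
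By \eqref{poisson}, the variables $\xi_n=G^{(n)}-1+\gamma_{J_{n+1}}-\gamma_{J_n}$ are martingale differences. By Assumption~\ref{ass} and Taylor's formula, the conditional expectation of $e^{s\xi_n}$ is at most $e^{Cs^2}$ for $|s|\le1/(2\Lambda)$. Their sum differs from $\Delta$ by at most $2\Lambda$, so $\E[e^{s\Delta}]\le e^{1+Cs^2b}$. Now use $\Delta^p\le(p/s)^p(e^{s\Delta}+e^{-s\Delta})$ with $s=\min\{1/(2\Lambda),\sqrt{p/b}\}$. The last claim follows from \eqref{match}.
\end{proof}

\noindent{\bf Step 1:} Reduction to a product of operators.

Fix an integer $H\ge2$, and put $\bar n=\lceil H/\eps^2\rceil$ and $L=\lceil H/\eps\rceil$.

\begin{prop}\label{prop:reduce}
The following holds for the semi-Markov model and for every sequence that matches it to order four.

(a) For $\bar n\le n\le\infty$ we have $d_W(Y_n,Y_{\bar n})\le C/(\eps H)$.

(b) Let $1\le n\le\bar n$. Divide $\{1,\dots,n\}$ into $m\le H^6$ blocks of size at most $b=\lceil n/H^6\rceil$. In \eqref{product}, let $v_0$ be the indicator of $\{0,\dots,4L-1\}$, let $\Pi_l$ be multiplication by the indicator of $[n_l,\infty)$ for $l<m$, and let $\Pi_m$ be the identity. Then
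\[
\sum_{x=0}^{L-1}\big|\P(Y_n\le x)-\E[v_m(x+n-1)]\big|+\sum_{x\ge L}\P(Y_n>x)\le\frac{C}{\eps H}.
\]
\end{prop}

\begin{proof}
Put $S_j=Z_j+\eps j=\sum_{i\le j}(A_i-\rho)$. Given the total service time $T$ of the first $j$ customers, $\sum_{i\le j}A_i$ has mean $\rho T$ and fourth central moment $\lambda T\E[B^4]+3(\lambda T\E[B^2])^2$. Hence \eqref{moments} gives $\E[S_j^4]\le Cj^2$. Every partial sum of at most $2^r$ terms is a sum over dyadic intervals, at most one of each length. By stationarity, the $L^4$ norm of the largest partial sum in absolute value is thus at most $C\sum_{i\le r}2^{(r-i)/4}2^{i/2}\le C2^{r/2}$. Therefore
\begin{equation}\label{maxineq}
\E\Big[\max_{i\le j}S_i^4\Big]\le Cj^2 .
\end{equation}
The same holds for the backward sums $S_j^*=\sum_{i=1}^j(A_{-i}-\rho)$.

(a) Couple the $Y_n$ through the last expression in \eqref{maxY}. As $Y_{\bar n}\ge0$ and $\eps\bar n\ge2$,
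\[
0\le Y_n-Y_{\bar n}\le\sup_{j>\bar n}(S_j^*-\eps j/2)^+ .
\]
Split the range of $j$ at the points $2^r\bar n$, and use \eqref{maxineq} and $(y-a)^+\le y^4/a^3$. The expectation of the supremum is then at most
\[
C\sum_{r\ge0}\frac{(2^r\bar n)^2}{(\eps2^r\bar n)^3}\le\frac C{\eps H}.
\]

(b) In the same way, $\sum_{x\ge L}\P(Y_n>x)=\E[(Y_n-L)^+]\le C\bar n^2/L^3\le C/(\eps H)$.

Let $Y^\circ=1+\max_{0\le l<m}(Z_n-Z_{n_l})\le Y_n$. If $b=1$, then $Y^\circ=Y_n$. Otherwise $b\le4/(\eps^2H^5)$, and applying \eqref{maxineq} within each block gives
\[
\sum_{x\ge0}\big|\P(Y_n\le x)-\P(Y^\circ\le x)\big|\le\E[Y_n-Y^\circ]\le\eps b+C(mb^2)^{1/4}\le\frac C{\eps H}.
\]
Put $u=x-1-Z_n$, so that $u+A_1+\dots+A_n=x+n-1$. The event $Y^\circ\le x$ says that $u\ge0$ and $u+A_1+\dots+A_{n_l}\ge n_l$ for $0<l<m$. Conditioning on the service times and summing over the values of $u$, we find
\[
\E[v_m(x+n-1)]=\P(Y^\circ\le x,\ x-1-Z_n<4L).
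\]
Finally, $\eps n\le2L$. So if $x<L$ and $x-1-Z_n\ge4L$, then $S_n<-L$. The total contribution of these events is at most $L\cdot C\bar n^2/L^4\le C/(\eps H)$.
\end{proof}

\noindent{\bf Step 2:} Complex service times.

For complex $t$, put $G_t^{(n)}=1+t(G^{(n)}-1)$. The value $t=0$ gives deterministic services and $t=1$ gives the actual ones. For non-real $t$, the operator $K(G_t^{(n)})$ need not be a contraction. The next result shows that long products nevertheless remain bounded in mean square.

\begin{prop}\label{prop:energy}
There is $\delta\in(0,1/12]$, depending only on $\Lambda$, with the following property. Let $t$ belong to
\[
\Omega=\{t_1+{\rm i}t_2:\ -\delta<t_1<1+\delta,\ |t_2|<\delta\}.
\]
Let $u_n=\Pi_nK(G_t^{(n)})u_{n-1}$, where $u_0$ and the orthogonal projections $\Pi_n$ are deterministic. Then, in the semi-Markov model,
\[
\E_i\big[\|u_n\|^2\big]\le3\|u_0\|^2\qquad\text{for all $i$ and $n$.}
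\]
\end{prop}

\begin{proof}
We first prove a scalar inequality. For $0\le R\le2$, $|s|\le2\delta$ and $-\delta\le t_1\le1+\delta$, define
\[
F_i(R,s,t_1)=\E_i\left[\frac{\exp\big(-2RG_{t_1}-s(G-1)\big)}{1+s\gamma_{J_2}}\right]-1+s\gamma_i .
\]
Suppose that $\delta\le1/(12\Lambda)$. Then $|s\gamma_j|\le1/6$. Since $G_{t_1}\ge-\delta|G-1|$, the exponent is at most $6\delta|G-1|\le(G+1)/(2\Lambda)$. Hence the partial derivatives of $F_i$ up to order two are bounded by a constant $C$ that does not depend on $\delta$.

For $t_1\in[0,1]$, the variable $G_{t_1}$ is nonnegative, with $\E_i[G_{t_1}]\ge1/\Lambda$ and $\E_i[G_{t_1}^2]\le C$. The inequality $e^{-4y}\le1-\theta y+\theta^2y^2/2$, valid for $y\ge0$ and $0<\theta\le4$, gives $F_i(2,0,t_1)\le-c$ when $\theta$ is taken small. For small $\delta$ this extends to $t_1\in[-\delta,1+\delta]$. The function $F_i(R,0,t_1)$ is convex in $R$ and vanishes at $R=0$, so it is at most $-cR$. Moreover, $\partial_sF_i(0,0,t_1)=0$ by \eqref{poisson}, so $|\partial_sF_i(R,0,t_1)|\le CR$. Taylor's formula now gives
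\[
F_i(R,s,t_1)\le-cR+CR|s|+Cs^2 .
\]
Take $s=2t_2Q$. By \eqref{sector}, $|s|\le2\delta$ and $s^2\le8\delta^2R$, so $F_i\le0$ once $\delta$ is small enough. For this $s$, the numerator in $F_i$ equals $|e^{G_t\beta}|^2$. We have shown that, on $|z|=1$,
\begin{equation}\label{scalar}
\E_i\left[\frac{|e^{G_t\beta}|^2}{1+s\gamma_{J_2}}\right]\le1-s\gamma_i .
\end{equation}

Let $D_j$ be the operator that multiplies transforms by $s\gamma_j=2t_2Q\gamma_j$. It is self-adjoint, with norm at most $1/2$. Let $\Pi$ be any orthogonal projection, and let $w=\Pi v$. Expanding $\|(1+D_j)^{-1/2}v-(1+D_j)^{1/2}w\|^2\ge0$ and using $\langle v,w\rangle=\|w\|^2$, we obtain
\begin{equation}\label{proj}
\langle w,(1-D_j)w\rangle\le\langle v,(1+D_j)^{-1}v\rangle .
\end{equation}

Put $\mathcal E_n=\langle u_n,(1-D_{J_{n+1}})u_n\rangle$. Apply \eqref{proj} with $v=K(G_t^{(n)})u_{n-1}$ and $j=J_{n+1}$. Then condition on $J_1,\dots,J_n$ and $G^{(1)},\dots,G^{(n-1)}$, which determine $u_{n-1}$. Parseval's identity and \eqref{scalar} give $\E_i[\mathcal E_n]\le\E_i[\mathcal E_{n-1}]$. Since $\frac12\|u_n\|^2\le\mathcal E_n\le\frac32\|u_n\|^2$, the claim follows.
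\end{proof}

\noindent{\bf Step 3:} Approximation by polynomials.

Proposition~\ref{prop:energy} is not available for a matching sequence. We transfer only its consequences for polynomials of low degree.

\begin{prop}\label{prop:poly}
If a sequence matches the model to order $k\ge4$, then every product \eqref{product} satisfies
\[
\big\|\E[v_m]-\E[\hat v_m]\big\|\le Cme^{-ck}\|v_0\|,
\]
whatever the sizes of the blocks.
\end{prop}

\begin{proof}
Assume $\|v_0\|=1$. Let $\psi$ map the open unit disc conformally onto $\Omega$, with $\psi(0)=0$. After a rotation, $\psi(r)=1$ for some $r\in(0,1)$, which depends only on $\Lambda$. Note that $|\psi|\le2$. For $|\zeta|<1$ define $V_0(\zeta)=v_0$ and
\[
K_l(\zeta)=K(b_l+\psi(\zeta)\Delta_l)=\sum_{a\ge0}K_{l,a}\zeta^a,\qquad
V_l(\zeta)=\Pi_lK_l(\zeta)V_{l-1}(\zeta)=\sum_{a\ge0}v_{l,a}\zeta^a .
\]
Then $V_l(r)=v_l$. Because $\psi(0)=0$, both $K_{l,a}$ and $v_{l,a}$ are polynomials of degree at most $a$ in $\Delta_1,\dots,\Delta_m$, with deterministic operator or vector coefficients. Put $h=\lfloor k/4\rfloor$ and
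\[
w_l=\sum_{a<h}v_{l,a}r^a .
\]
By \eqref{match}, $\E[w_m]=\E[\hat w_m]$. It therefore suffices to prove that, in both models,
\begin{equation}\label{goal}
\E\big[\|v_m-w_m\|\big]\le Cme^{-ck}.
\end{equation}

{\em The coefficients.} The operator $K_l(\zeta)$ is the product of the $K(G^{(n)}_{\psi(\zeta)})$ over block $l$. In the semi-Markov model, Proposition~\ref{prop:energy} thus gives $\E[\|V_l(\zeta)\|^2]\le3$. Applied from the start of block $l$, conditionally on the past, it also gives $\E[\|K_l(\zeta)v_{l-1,a'}\|^2]\le3\,\E[\|v_{l-1,a'}\|^2]$. Cauchy's formula on circles of radius tending to one, together with Minkowski's inequality, yields
\begin{equation}\label{coef}
\E\big[\|v_{l,a}\|^2\big]\le3,\qquad \E\big[\|K_{l,a}v_{l-1,a'}\|^2\big]\le9 .
\end{equation}
For $a,a'<h$ these are expectations of polynomials of degree less than $4h\le k$. For such $a,a'$, the bounds \eqref{coef} hold for the matching sequence too. In particular, $\E[\|w_l\|^2]\le C$ in both models. The rest of the proof applies to either model.

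{\em Telescoping.} Define
\begin{align}
e_l&=\Pi_lK_l(r)w_{l-1}-w_l\nonumber\\
&=\Pi_l\sum_{a\ge h}r^aK_{l,a}w_{l-1}
+\Pi_l\sum_{\substack{a,a'<h\\ a+a'\ge h}}r^{a+a'}K_{l,a}v_{l-1,a'} .\label{defect}
\end{align}
Service times are nonnegative, so $\Pi_lK_l(r)=\Pi_lK(b_l+\Delta_l)$ is always a contraction. As $w_0=v_0$, it follows that $\|v_m-w_m\|\le\sum_l\|e_l\|$. By \eqref{coef}, the second sum in \eqref{defect} has expected norm at most $3h^2r^h$.

{\em Typical blocks.} For $|t|\le2$, \eqref{sector} gives
\[
{\rm Re}\,[(b_l+t\Delta_l)\beta]\le-Rb_l+2|\Delta_l|\sqrt{2R}\le4\phi_l,
\qquad \phi_l:=\min\{|\Delta_l|,\ \Delta_l^2/b_l\}.
\]
Hence $\|K_l(\zeta)\|\le e^{4\phi_l}$ on the disc, and so $\|K_{l,a}\|\le e^{4\phi_l}$ for all $a$. Fix $\kappa\in(0,1]$ with $e^{4\kappa}\le r^{-1/2}$. On the event $\phi_l\le\kappa h$, the first sum in \eqref{defect} has norm at most $r^{h/2}\|w_{l-1}\|/(1-r)$.

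{\em Exceptional blocks.} Let $p\ge0$ be the largest even integer not exceeding $\kappa h/(eC_1)^2$; then $p\le k$. If $\phi_l>\kappa h$, we have
\[
|\Delta_l|>\max\{\sqrt{\kappa hb_l},\,\kappa h\}\ge eC_1\max\{\sqrt{pb_l},\,p\}.
\]
By \eqref{moments} and Markov's inequality, this event has probability at most $e^{-p}$. On it we use $\|e_l\|\le\|w_{l-1}\|+\|w_l\|$. By the Cauchy--Schwarz inequality, it contributes at most $Ce^{-p/2}$ to $\E[\|e_l\|]$.

Altogether, $\E[\|e_l\|]\le3h^2r^h+Cr^{h/2}+Ce^{-p/2}\le Ce^{-ck}$, which proves \eqref{goal}.
\end{proof}

\noindent{\bf Step 4:} Proof of \eqref{mainY}.

Let $n\le\bar n$. Apply Proposition~\ref{prop:reduce}(b) to both models, with the same blocks. By the Cauchy--Schwarz inequality, Proposition~\ref{prop:poly} and $\|v_0\|=2\sqrt L$,
\[
d_W(Y_n,\hat Y_n)\le\frac C{\eps H}+\sqrt L\,\big\|\E[v_m]-\E[\hat v_m]\big\|
\le\frac C\eps\Big(\frac1H+H^7e^{-ck}\Big).
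\]
By Proposition~\ref{prop:reduce}(a), the final bound extends to $\bar n<n\le\infty$. We may assume $c\le1$, and the choice $H=1+\lceil e^{ck/8}\rceil$ proves \eqref{mainY}. \qed

\subsection{Steady-state analysis}

It remains to restore the batch that starts a busy period. We use a decomposition of Fuhrmann--Cooper type~\cite{FC}, which needs no independence between service times.

\begin{prop}\label{prop:decomp}
Consider a stationary service sequence for which $Z_n/n\to-\eps$ almost surely. Then $X$ is well defined and is distributed as $Y_\infty+B^e$, where $B^e$ is independent of $Y_\infty$ and $\P(B^e=j)=\P(B>j)/\E[B]$ for $j\ge0$.
\end{prop}

\begin{proof}
By the ergodic theorem the backward averages have the same limit, so $Y_\infty$ is finite. Let $\nu_n$ count the indices $0\le j<n$ with $Y_j=0$. Then $Y_n=Z_n+\nu_n$, so $\nu_n\to\infty$. The batch sizes that are actually used in \eqref{recX} are i.i.d.\ and independent of $(A_n)$. Consider the renewal process that they generate, and let $O(l)$ be the distance from $l$ to its first epoch in $[l,\infty)$. Induction on $n$ gives $X_n=Y_n+O(\nu_n)$.

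If $B$ has span one, then $O(l)$ converges in distribution to $B^e$ by the renewal theorem, and the claim follows. If $B$ has span $d>1$, the distribution of $O(l)$ converges along each residue class modulo $d$, and the average of the $d$ limits is the distribution of $B^e$. In that case $\nu_n\equiv Y_n+n\pmod d$, so averaging over $n$ gives the same result.
\end{proof}

The hypothesis holds in both models, by \eqref{maxineq} and the Borel--Cantelli lemma. Adding an independent variable does not increase $d_W$. Hence \eqref{mainX} follows from \eqref{mainY} with $n=\infty$, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Approximate matching}

Exact equality in \eqref{match} is not essential. For a stationary sequence with a finite $k$th moment, let ${\rm cum}$ denote the joint cumulant and put
\[
\eta_k=\max_{2\le j\le k}\ \sum_{n_2,\dots,n_j\in\mathbb Z}
\big|{\rm cum}(\hat G^{(0)},\hat G^{(n_2)},\dots,\hat G^{(n_j)})-{\rm cum}(G^{(0)},G^{(n_2)},\dots,G^{(n_j)})\big| .
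\]

\begin{cor}\label{cor:approx}
There is $C_2$, depending only on $\Lambda$, such that Theorem~\ref{thm:main} remains true when \eqref{match} is replaced by $\E[\hat G^{(0)}]=1$ and $\eta_k\le e^{-C_2k^2}$.
\end{cor}

\begin{proof}
For arbitrary blocks put $y_l=\Delta_l/\sqrt{b_l}$. The joint cumulants of the $y_l$ of order at most $k$ differ between the two models by at most $\eta_k$; to see this, fix the index in the shortest block involved and sum over the others. Expand a joint moment of degree at most $k$ in the general model in terms of these differences and of the moments in the semi-Markov model. Apart from the corresponding moment in the semi-Markov model, there are at most $(2k)^k$ terms. By \eqref{moments} and H\"older's inequality, each is at most $(Ck)^k\eta_k$ in absolute value. So the moments differ by at most $(Ck)^{2k}\eta_k$.

Besides equality of the means, \eqref{match} was used only for the expectations of $y_l^p$, $v_{m,a}$, $\|v_{l,a}\|^2$ and $\|K_{l,a}v_{l-1,a'}\|^2$, with $p\le k$ and $a,a'<h$. The coefficient of $(ty_l)^j$ in $K(b_l+t\Delta_l)$ has norm at most $\sup_{x\ge0}e^{-x}(2x)^{j/2}/j!\le1$, by \eqref{sector}. The Taylor coefficients of $\psi^j$ are at most $2^j$. Hence, in each of the listed polynomials in $y_1,\dots,y_m$, the norms of the coefficients sum to at most $(2m+2)^k$.

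In Step 4 we have $m\le Ce^k$. For large $C_2$, each of the listed expectations therefore differs between the two models by at most $e^{-k}$. This affects only the constants in the proof.
\end{proof}

\section{Stationary queue length at arrival and arbitrary epochs}\label{sec:arb}

Let $X^{arb}$ be the queue length at an arbitrary time, which by PASTA is also the queue length seen by an arriving batch. A level crossing argument in~\cite[Section~4]{ABBN} gives
\[
\E[z^X]=\E[z^{X^{arb}}]\,\frac{1-B(z)}{\E[B](1-z)} .
\]
That argument does not use the semi-Markov structure. The last factor is the generating function of $B^e$, so Proposition~\ref{prop:decomp} shows that $X^{arb}$ is distributed as $Y_\infty$.

\begin{cor}
Under the conditions of Theorem~\ref{thm:main}, $d_W(X^{arb},\hat X^{arb})\le Ce^{-ck}/(1-\rho)$. The mean sojourn times of the two models have a relative difference of at most $Ce^{-ck}/\rho$.
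\end{cor}

\begin{proof}
The first claim is \eqref{mainY}. Given the arrivals, sojourn times are convex functions of the service times. By Jensen's inequality and Little's law, $\E[X^{arb}]$ is at least its value for deterministic services, which is $\rho/2+\lambda\E[B^2]/(2(1-\rho))\ge\rho/(2(1-\rho))$. The second claim follows from Little's law.
\end{proof}

\section{Statistics of order three}\label{sec:three}

We now show that the condition $k\ge4$ cannot be dropped. A {\em window} is a set of $W$ consecutive customers. The case $W=1$ of the next theorem already includes matching to order three.

\begin{theorem}\label{thm:three}
Consider an irreducible semi-Markov model with unbounded service times, at any load $0<\rho<1$. For all integers $W,M\ge1$ there is an irreducible semi-Markov sequence with finitely many types such that

(a) the service times in any three windows have the same joint distribution as in the model;

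(b) $\E[\hat X]\ge M$.
\end{theorem}

Some condition on the service times is needed. If they are bounded by a constant $g$ with $\rho g<1$, then the queue is dominated by a stable $M^X/D/1$ queue under any dependence. The construction uses the following random word.

\begin{prop}\label{prop:word}
Let $0<q\le1/2$. There is an integer $m\ge2$ such that, for every $\ell\ge1$, there are a random scale $\tau\in\{0,\dots,\ell\}$ with $\P(\tau\ge j)=m^{-j}$ and a random word $(y_1,\dots,y_{m^\ell})$ with the following properties.

(i) The letters take finitely many values in $[-q,1-q]$.

(ii) The product of the letters in any one, two or three distinct positions has mean zero.

(iii) Given $\tau$, the word consists of constant runs of length $m^\tau$, each of which has the value $1-q$ with probability at least $1/m$.
\end{prop}

\begin{proof}
We first find $m$ numbers in $[-q,1-q]$, one of them $1-q$, whose sum and sum of cubes vanish. Take an integer $r\ge2/q^3$ and $m=3r+1$. Use one copy of $1-q$, $r$ copies of $-\alpha$ and $2r$ copies of $(\alpha-(1-q)/r)/2$. Their sum is zero. The sum of cubes is positive at $\alpha=(1-q)/r$, and at most $1-\frac34rq^3<0$ at $\alpha=q$. It therefore vanishes for some $\alpha$ in between. Let $\sigma^2$ be the mean square of these $m$ numbers.

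Given $\tau$, cut the positions into runs of length $m^\tau$. If $\tau<\ell$, form groups of $m$ consecutive runs. In each group, independently, assign the $m$ numbers to the runs by a uniformly random permutation. If $\tau=\ell$, give the single run a uniformly chosen number. Properties (i) and (iii) are clear, and every letter has mean zero given $\tau$.

For two distinct positions, let $j<\ell$ be the largest scale at which they lie in different runs. Given $\tau$, the product of their letters has mean $\sigma^2$ if $\tau>j$, mean $-\sigma^2/(m-1)$ if $\tau=j$, and mean zero if $\tau<j$. Since $\P(\tau=j)=(m-1)\P(\tau>j)$, the unconditional mean is zero.

For three positions, condition on $\tau$. If one of them is alone in its group, the product has mean zero. Otherwise its mean is a symmetric homogeneous cubic polynomial in the $m$ numbers. Such a polynomial vanishes when the first and third power sums vanish.
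\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $P_{ij}>0$ let $F_{ij}=G_{ij}/P_{ij}$, and write $F_{ij}=qF_{ij}^++(1-q)F_{ij}^-$, where $F^+_{ij}$ is the normalized part of $F_{ij}$ formed by its upper fraction $q$. Let $g_q$ be the mean of $F^+_{J_1J_2}$, averaged over the stationary types. The service times are unbounded, so $g_q\to\infty$ as $q\to0$. Fix $q\le1/2$ with $\rho g_q\ge W+1$, and take $m$ from Proposition~\ref{prop:word}.

Replace each letter of the word by a slot of $W$ customers. The first customer of the slot is labelled with the letter and the others with $0$. Concatenate independent copies of this extended word. After each copy, independently with probability $1/2$, insert one more customer with label $0$. The current word and the position in it, with one extra state for the inserted customer, form a finite, irreducible and aperiodic Markov chain. Take its stationary version, independent of $(J_n)$, and call the resulting labels $\theta_n$.

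Given this chain and the types, let the service times be independent, with $\hat G^{(n)}$ having the distribution
\[
F_{J_nJ_{n+1}}+\theta_n\big(F^+_{J_nJ_{n+1}}-F^-_{J_nJ_{n+1}}\big).
\]
This is a mixture of $F^+$ and $F^-$, because $q+\theta_n\in[0,1]$. The product of the two chains is irreducible, as one of them is aperiodic. So we have defined an irreducible semi-Markov sequence with finitely many types.

The joint distribution of the service times in three windows is the expectation of a product of the distributions just displayed. The windows contain at most three first customers of slots, and the positions of the words are independent of their contents. On expanding the product, every term that contains a label vanishes by (ii). This proves (a).

Consider a customer $n$ in the $s$th slot of a run with value $1-q$. In \eqref{maxY}, take the sum that starts at the beginning of that run. Given the label chain, we obtain $\E[\hat Y_n]\ge s\rho g_q-sW\ge s$. The average of $s$ over a run of $m^j$ slots is at least $m^j/2$, and at least half of all customers belong to slots. By Proposition~\ref{prop:decomp} and (iii),
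\[
\E[\hat X]\ge\E[\hat Y_\infty]\ge\frac12\sum_{j=0}^{\ell-1}\Big(1-\frac1m\Big)m^{-j}\cdot\frac1m\cdot\frac{m^j}2\ge\frac{\ell}{8m}.
\]
Since $m$ does not depend on $\ell$, this proves (b).
\end{proof}

\section{Examples}\label{sec:ex}

In both examples customers arrive one at a time, so that $X_n=Y_n$.

\subsection{Example 1: the exponential rate cannot be improved}\label{sec:ex1}

\begin{prop}
Let the model be the $M/M/1$ queue with $\lambda=\rho=1/2$. For every $k\ge4$ there is a stationary sequence in which any $k$ service times are independent and exponential with mean one, and for which $|\E[\hat X]-\E[X]|\ge c\,k^{-1}15^{-2k}$.
\end{prop}

\begin{proof}
Let $\chi(g)=2e^{-g}-1$. Then $|\chi|\le1$, $\E[\chi(G)]=0$ and $\E[G\chi(G)]=-1/2$. Use independent periods of $k+1+\ell$ customers, with $\ell\ge12$ and a uniformly random phase. Within a period, let the service times have density $1+\chi(g_1)\cdots\chi(g_{k+1})$ with respect to i.i.d.\ exponentials. Any $k$ service times are then independent. We work with the stationary queue and omit the hats.

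In the model, $\E[(3/2)^{A_n-1}]=8/9$. Any $j$ consecutive service times of the new sequence have density at most $2^{2+j/\ell}$. So \eqref{maxY} gives, for each phase,
\[
\E[(3/2)^{X_n}]\le\tfrac32\sum_{j\ge1}2^{2+j/\ell}(8/9)^j\le C .
\]
During the last $\ell$ services of a period, drive this queue and a stationary $M/M/1$ queue by the same $A_n$. They agree at the end unless one of the two initial values plus $\sum(A_n-1)$ is positive. Hence the queue length $X_0$ at the start of a period is within total variation distance $C(8/9)^\ell$ of the $M/M/1$ distribution, whose distribution function is $1-2^{-s-1}$, $s\ge0$.

Put $U_n=(X_n-1)^+$. Then $U_n^2=(U_{n-1}+A_n-1)^2-1_{\{X_n=0\}}$ and $\P(X_n=0)=1-\rho$. Taking expectations shows that the mean queue length exceeds that of the model by $\E[U_{n-1}(A_n-\rho)]/(1-\rho)$. Only customer $k+1$ of a period contributes to this expectation. With $\chi_i=\chi(G^{(i)})$, the excess is therefore
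\[
-\frac{\Gamma}{2(k+1+\ell)},\qquad
\Gamma=\E[\chi_1\cdots\chi_kU_k]=\E[\chi_1\cdots\chi_k1_{\{X_k=0\}}].
\]
For the last equality, write $U_k=U_{k-1}+(A_k-1)+1_{\{X_k=0\}}$. The first term does not involve $G^{(k)}$ and the second does not involve $G^{(1)}$.

Let $\Gamma_0$ be the value of $\Gamma$ when $X_0$ has exactly the $M/M/1$ distribution. We have
\[
d_a:=\E[\chi(G)1_{\{A_1=a\}}]=\frac4{5^{a+1}}-\frac2{3^{a+1}},
\]
which is twice an odd integer divided by $15^{a+1}$. Also,
\[
\Gamma_0=\sum d_{a_1}\cdots d_{a_k}\,(1-2^{-s-1}),\qquad s=k-a_1-\dots-a_k,
\]
where the sum is over the vectors with $\sum_{i>j}(a_i-1)\le-1$ for $0\le j<k$. After multiplication by $15^{2k}$, every term with $s<k$ is an integer, while the single term with $s=k$ is half an odd integer. Thus $|\Gamma_0|\ge\frac12\,15^{-2k}$. Since $|\Gamma-\Gamma_0|\le C(8/9)^\ell$, it suffices to let $\ell$ be a large constant multiple of $k$.
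\end{proof}

\subsection{Example 2: the constants must depend on the model}\label{sec:ex2}

Fix $k\ge4$. Let $\hat F$ be the uniform distribution on $[0,2]$, and let $F$ be its Gauss quadrature with $k$ nodes. The two distributions have the same first $k$ moments, and the largest node $g$ of $F$ lies in $(1,2)$. Choose $1/2<\lambda<1/g$. Keep the service time constant during periods of $T$ customers, with a uniformly random phase, and draw its value independently for each period.

With $F$ this is an irreducible semi-Markov model with finitely many types. Its queue is dominated, for all $T$, by the stable $M/D/1$ queue with service time $g$. With $\hat F$ we obtain a sequence that matches the model to order $k$. A fixed fraction of its periods is overloaded, so its mean queue length is at least proportional to $T$. Hence no bound of the form \eqref{mainX} holds with constants that are the same for all models. In this example it is the bound on $\gamma$ in Assumption~\ref{ass} that deteriorates as $T$ grows.

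\end{document}
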